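\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bi}{\boldsymbol{i}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ft}{\mathfrak{t}}
\DeclareMathOperator*{\av}{av}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title[Reconstructing a hidden graph of Hawkes processes]{Reconstructing the whole graph of a partially observed system of Hawkes processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

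\begin{abstract}
A system of $N$ subcritical Hawkes processes interacts through a graph with i.i.d.\ Bernoulli($p$) edges. Only $K=N^{\kappa+o(1)}$ of the processes are observed, during $[0,t]$. Earlier work on this model estimates the number $p$. We prove that the graph itself can be reconstructed, including the edges between two individuals that are never observed, and we determine how long this takes. Let $\kappa\in(0,1)$ with $1/\kappa$ not an integer, and let $d=\lceil 1/\kappa\rceil$. The threshold is $t=N^{4d+2}/K^{2d}$, up to a factor $N^{o(1)}$. Above it, all edges between distinct individuals are recovered exactly, up to the names of the hidden individuals, without knowledge of $p$, of the baseline rate or of the kernel. Below it, no estimator does asymptotically better than a constant guess. The exponent of the threshold jumps at $K=N^{1/2},N^{1/3},\dots$, and a polynomial observation time suffices if and only if $K$ is at least a positive power of $N$.
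\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Motivation}
A recording of a neural or social network usually covers a small part of it. The unrecorded individuals still act on the recorded ones, and one would like to know how much of the network can be read from this indirect trace.

Delattre and Fournier \cite{DF} introduced a natural model for a large, densely connected population: $N$ Hawkes processes with interactions of strength $1/N$ along an Erd\H os--R\'enyi graph. They estimated the density $p$ of the graph. Liu \cite{Liu} showed that $p$ can still be estimated when only $K$ individuals are observed up to time $t$. In the subcritical case the rate is $\frac1{\sqrt K}+\frac N{t\sqrt K}+\frac N{K\sqrt t}$, up to an arbitrarily small loss, and its optimality is discussed on Gaussian toy models. Liu, Xu and Zhang \cite{LXZ} proved the corresponding central limit theorem. Chevallier, L\"ocherbach and Ost \cite{CLO} estimated the density in a related model of binary chains.

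Recovery of the edges has been studied in other settings. For sparse and fully observed Hawkes networks, Linkerh\"agner et al.\ \cite{Lin} show that a time of order $\log N$ is necessary and sufficient. The algorithm of Mossel and Sridhar \cite{MS} tolerates hidden individuals and then returns the subgraph of the observed ones. Santos, Matta and Sayed \cite{SMS} recover the observed subgraph of a large random linear dynamical network. Jin and Huang \cite{JH} give structural conditions under which latent Hawkes processes are identifiable from the law of the observed ones. To our knowledge, nothing was known on the time needed to find the edges \emph{between hidden individuals} in a dense Hawkes network of which a vanishing fraction is observed.

\subsection{Model}
We keep the model of \cite{Liu}. Each individual acts spontaneously at rate $\mu$. When $\theta_{ij}=1$, an action of $j$ raises the rate of $i$ by $\phi(u)/N$ after a delay $u$, and we say that there is an edge from $j$ to $i$. The individuals of $O=\{1,\dots,K\}$ are \emph{observed} and the others are \emph{hidden}.

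\subsection{Main goals}
We want to estimate the matrix $\theta$ rather than its mean $p$. When $K\ll N$, almost all its entries concern two hidden individuals. Hidden individuals can be renamed without changing the observation, so the best possible result is recovery up to their names. We show that this is achievable as soon as $K$ is a power of $N$, however small. We also prove a matching lower bound on the observation time, for the Hawkes system itself and for all estimators.

\begin{remark}
Several ingredients come from elsewhere. The cluster representation is due to Hawkes and Oakes \cite{HO}, and the tree formula for cumulants to Jovanovi\'c, Hertz and Rotter \cite{JHR}. Achab et al.\ \cite{Ach} used cumulants to estimate fully observed networks. Separating more sources than sensors by cumulants of high order is the idea of overcomplete tensor decomposition \cite{DCC,BCMV}. In our problem the sources interact, and their interactions are a correction of relative size at most $1/N$ per edge, which has to be isolated. The expansion in centred edge variables is classical for random graphs \cite{Jan}. Our Lemma \ref{compare} is a counterpart, for Poisson cluster processes, of the bounds of divergences by moments used in Gaussian mixtures, see e.g.\ \cite{BNR}.
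\end{remark}

\section{Main results}

\subsection{Setting}
Write $[N]=\{1,\dots,N\}$. Let $(\theta_{ij})_{i,j\in[N]}$ be i.i.d.\ Bernoulli($p$). Given $\theta$, the counting processes $Z^1,\dots,Z^N$ start from $0$, have no common jumps, and have intensities
$$
\lambda^i_t=\mu+\frac1N\sum_{j=1}^N\theta_{ij}\int_{[0,t)}\phi(t-u)\,dZ^j_u .
$$
The system is well defined, see \cite[Proposition 1]{DF}. The observation is
$$\mathbf Z^{K}_t=(Z^i_u)_{i\in O,\ 0\le u\le t}.$$
The number $N$ is known, while $\mu$, $\phi$ and $p$ are fixed and unknown. The error of an estimator $\hat\theta$ is measured by
$$
\dist(\hat\theta,\theta)=N^{-2}\min_\pi\#\{(i,j):i\ne j,\ \hat\theta_{\pi(i)\pi(j)}\ne\theta_{ij}\},
$$
where $\pi$ runs over the permutations of $[N]$. Loops are present in the dynamics but are not counted. The better of the two constant matrices has error $\min\{p,1-p\}+o(1)$.

\subsection{Assumptions}
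Let $\phi:[0,\infty)\to[0,\infty)$ be measurable, extended by $0$ on the negative half-line, and let $\Lambda=\int\phi$. We assume throughout that
\begin{equation}\tag{$H$}
\begin{gathered}
\mu>0,\qquad p\in(0,1),\qquad \Lambda p\in(0,1),\\
\phi\text{ is bounded},\qquad \int_0^\infty u^n\phi(u)\,du<\infty\ \text{ for all }n\ge1 .
\end{gathered}
\end{equation}

\subsection{The reconstruction threshold}
For $\kappa\in(0,1)$ we set
$$
d=\lceil1/\kappa\rceil\qquad\text{and}\qquad\tau(\kappa)=4d+2-2d\kappa .
$$

\begin{theorem}\label{main}
Assume $(H)$. Let $\varepsilon>0$, and let $N\to\infty$ with $\log K/\log N\to\kappa\in(0,1)$.

(i) Suppose that $1/\kappa$ is not an integer and that $t\ge N^{\tau(\kappa)+\varepsilon}$. There is an estimator $\hat\theta$, computed from $\mathbf Z^K_t$, $N$, $\kappa$ and $\varepsilon$ only, with the following property. With probability tending to $1$, there is a permutation $\pi$ fixing every observed individual such that
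$$\hat\theta_{\pi(i)\pi(j)}=\theta_{ij}\qquad\text{for all }i\ne j\text{ in }[N].$$

(ii) Suppose that $t\le N^{\tau(\kappa)-\varepsilon}$. For every estimator $\hat\theta$ based on $\mathbf Z^K_t$, even one using $\mu$, $\phi$ and $p$, and for every $\delta>0$,
$$P\big(\dist(\hat\theta,\theta)\le\min\{p,1-p\}-\delta\big)\to0 .$$
\end{theorem}

\begin{remark}
We have $\tau=10-4\kappa$ on $(\frac12,1)$, $\tau=14-6\kappa$ on $(\frac13,\frac12)$, and $\tau\sim4/\kappa$ as $\kappa\to0$. Thus the required time falls from $N^{11}$ to $N^{8}$ when $K$ crosses $\sqrt N$.
\end{remark}

\begin{cor}\label{poly}
Assume $(H)$ and let $1\le K=K_N\le N$. The following are equivalent.

(a) For some $C$, there is an estimator based on $\mathbf Z^K_{N^C}$ with $P(\dist(\hat\theta,\theta)=0)\to1$.

(b) $\liminf\log K/\log N>0$.
\end{cor}

\subsection{The information contained in the observation}
Point (ii) comes from the following bound, in which $I$ denotes mutual information.

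\begin{theorem}\label{info}
Assume $(H)$. For every integer $d\ge2$ and every $\eta\in(0,1)$, there is $C$ such that for all $N\ge2$, all $1\le K\le N^{1-\eta}$ and all $t\ge1$,
$$
I(\theta;\mathbf Z^K_t)\le C\Big(NK^{d-1}\log N+\frac{t\,K^{2d}}{N^{4d-\eta}}\Big).
$$
\end{theorem}

\begin{remark}
Under the conditions of Theorem \ref{main}(i), the edge density of $\hat\theta$ estimates $p$ at rate $1/N$. So the floor $K^{-1/2}$ suggested by the toy models of \cite[Section 4]{Liu} does not persist at these times.
\end{remark}

\begin{remark}
These results concern observation time and not computation. One step of our estimator searches through up to $2^K$ vectors, and we do not know whether an efficient algorithm reaches the same threshold. We do not determine the factor $N^{o(1)}$, nor the behaviour at the jumps of $\tau$, and we do not treat $\Lambda p\ge1$.
\end{remark}

\section{On the choice of the estimator}

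This section is informal and is not used in the proofs.

The actions are organised in cascades. Given $q$ observed individuals take part in a common cascade at a rate of order $N^{1-q}$, and this rate is a cumulant of order $q$. Chance coincidences occur at a rate of order $1$, so each of the $K^q$ cumulants is measured with an error $t^{-1/2}$. A given edge between hidden individuals is used by a fraction $N^{-2}$ of these cascades. The squared signal-to-noise ratio for this edge is therefore
$$t\,K^qN^{-2q-2}.$$

This favours small $q$, but there are $N^2$ edges to find simultaneously. The genealogical tree of $q$ actions has a central vertex, each branch of which contains at most $q/2$ of them. Hence the cumulants of order $q$ are functions of about $NK^{\lfloor q/2\rfloor}$ numbers, and in polynomial time each of these gives $O(\log N)$ bits. They cannot determine the graph unless $K^{\lfloor q/2\rfloor}$ reaches $N$, that is, unless $q\ge2d$. The choice $q=2d$ gives the threshold.

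The estimator has three stages. The first finds the edges inside $O$ from the cumulants of order $2$. The second finds the observed neighbours of each hidden individual, from the orders $2d$ and $2d+1$. The third studies a pair $(j,k)$ of hidden individuals. It tests the cumulant of order $2d$ against the neighbourhood of $j$ in $d$ coordinates, and against that of $k$ in the other $d$ coordinates. This selects the cascades which pass through both $j$ and $k$. Some larger terms with unknown coefficients remain, and we remove them by a projection.

\section{Analysis of the random matrix}

\subsection{Some notations}
We always take $N$ large. The positive constants $C$ and $\delta$ may change from line to line. We write $X\lesssim Y$ for $|X|\le(\log N)^CY$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(N^{-A})$ for every $A$. All bounds are uniform in the individuals and the vectors involved. The symbol $\av$ denotes a uniform average. We set
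$$\xi_{ij}=\theta_{ij}-p,\qquad\sigma^2=p(1-p),\qquad m=\frac{\mu}{1-\Lambda p}.$$

A \emph{$q$-forest} is a finite forest $F$ with oriented edges such that
\begin{itemize}
\item each vertex has at most one incoming edge;
\item $q$ distinct vertices, the \emph{marks}, are labelled $1,\dots,q$;
\item no unmarked vertex is isolated.
\end{itemize}
Isomorphic $q$-forests are identified. Let $e(F)$ be the number of edges and $h(F)$ the number of unmarked vertices. For $\bi=(i_1,\dots,i_q)\in[N]^q$ we define
\begin{equation}\label{xiF}
\xi_F(\bi)=N^{-h(F)}\sum\ \prod_{(a\to b)\in F}\xi_{i_bi_a}\ \in[-1,1],
\end{equation}
where the sum is over all \emph{placements} $i_a\in[N]$ of the unmarked vertices $a$.

A \emph{branch} at a vertex $a$ consists of one edge at $a$ and of everything beyond it. The other end of this edge is the \emph{top} of the branch. The \emph{message} of the branch is the vector $f\in[-1,1]^N$ such that $f(j)$ is the contribution of the branch to \eqref{xiF} when $a$ is placed at $j$.

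If a tree has $n$ distinguished vertices, it has a vertex at which every branch contains at most $n/2$ of them. To find it, move into a branch containing more than half of them as long as there is one. We call such a vertex a \emph{centroid}.

\subsection{Probabilistic estimates}
Let $\Omega_N$ be the event on which all row sums and column sums of $\xi$ are at most $\sqrt N\log N$ in absolute value, and every submatrix satisfies, in operator norm,
$$\|\xi_{I\times J}\|\le(|I|+|J|)^{1/2}\log N .$$

\begin{lemma}\label{Omega}
The event $\Omega_N$ holds w.o.p.
\end{lemma}

\begin{proof}
The sums are handled by Hoeffding's inequality. Let $n=|I|+|J|$. The norm of $\xi_{I\times J}$ is at most twice the maximum of its bilinear form over at most $9^n$ pairs of unit vectors, taken from two $1/4$-nets. By Hoeffding's inequality, the bound fails with probability at most $2\cdot9^ne^{-n(\log N)^2/2}$. There are at most $(2N)^n$ pairs $(I,J)$, and we sum over $n$.
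\end{proof}

For the construction of the estimator we set $r=2d\ge4$. We fix a partition of $O$ into groups $O_1,\dots,O_r$ whose sizes differ by at most one, and we write $O_I=\prod_{l\in I}O_l$ for $I\subset[r]$.

\begin{lemma}\label{conc}
Let $K=N^{\kappa+o(1)}$. Each of the following estimates holds w.o.p.

(a) Let $(y(i))_{i\in O}$ be bounded by $1$ and independent conditionally on a $\sigma$-field $\mathcal F$, with conditional means bounded by $K^{-1/2}$ w.o.p. If $g:O_I\to\R$ is $\mathcal F$-measurable, then
$$\Big|\av_{\bi\in O_I}g(\bi)\prod_{l\in I}y(i_l)\Big|\le(C\log N)^{|I|}K^{-|I|/2}\max|g| .$$

(b) For a fixed $q$-forest $F$ and distinct $i_1,\dots,i_q$, we have $\xi_F(\bi)\lesssim N^{-\min\{h(F),2\}/2}$. The same holds if the unmarked vertices in \eqref{xiF} are restricted to a given subset of $[N]$.

(c) Consider a fixed oriented multigraph without loops, with $n_{ab}$ edges from $a$ to $b$. Pin some vertices at distinct individuals, and average each other vertex over $[N]$ or over some $O_l$. If no edge joins two pinned vertices, then
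$$\av\prod_{a,b}\xi_{i_bi_a}^{\,n_{ab}}-\prod_{a,b}\E\big[\xi_{11}^{\,n_{ab}}\big]\lesssim K^{-1/2}.$$
In particular, the average is $\lesssim K^{-1/2}$ as soon as some $n_{ab}$ equals $1$.
\end{lemma}

\begin{proof}
(a) Average one coordinate at a time. The groups are disjoint, so at each step Hoeffding's inequality applies conditionally, with a union bound over the remaining coordinates. Each step gains a factor $CK^{-1/2}\log N$.

(b) We may assume $h(F)\ge1$. The placements in which two vertices coincide contribute $O(1/N)$. Each other placement gives a product of distinct centred entries. A given product comes from boundedly many placements, because no unmarked vertex is isolated. The contribution $Q$ of these placements thus satisfies $\E Q^2\le CN^{-h(F)}$. By hypercontractivity \cite[Chapter 10]{OD}, a polynomial of degree at most $D$ in independent Bernoulli($p$) variables satisfies $\|Q\|_{L^n}\le(Cn)^{D/2}\|Q\|_{L^2}$ for all $n\ge2$. Take $n=(\log N)^2$ and use Markov's inequality.

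(c) All but a fraction $O(1/K)$ of the placements are injective, so the expectation of the average is the stated product up to $O(1/K)$. Let $s_{ij}$ be the fraction of the placements that use the entry $(i,j)$. Then $s_{ij}\le C/K$ and $\sum s_{ij}\le C$, whence $\sum s_{ij}^2\le C/K$. Changing $\theta_{ij}$ changes the average by at most $2s_{ij}$, and McDiarmid's bounded differences inequality concludes.
\end{proof}

\section{Some auxiliary processes}

\subsection{Clusters and their cumulants}
We work conditionally on $\theta$ and use the cluster representation \cite{HO}. Each individual performs spontaneous actions at the times of a Poisson process of rate $\mu$ on $[0,\infty)$. An action of $j$ at time $u$ has, for each $i$, children which are actions of $i$ at the times of a Poisson process of intensity $\theta_{ij}\phi(\cdot-u)/N$. All these processes are independent. A spontaneous action together with its descendants is a \emph{cluster}. Let $V_1,V_2,\dots$ be i.i.d.\ delays with density $\phi/\Lambda$.

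\begin{lemma}\label{short}
Let $T$ be a fixed positive power of $N$, and let $t\le N^C$. Then w.o.p.\ no cluster born before $t$ lasts longer than $T$.
\end{lemma}

\begin{proof}
On $\Omega_N$, every action has on average at most $\alpha=(1+\Lambda p)/2<1$ children. A cluster therefore lasts longer than $T$ with probability at most $\sum_n\alpha^nP(V_1+\dots+V_n>T)$, which is $O(T^{-A})$ for every $A$ by $(H)$. The mean number of clusters is $\mu Nt$.
\end{proof}

Consider the clusters born in an interval $J\subset[0,\infty)$. Let $k_q(\bi,\bu)$ be the mean density of ordered $q$-tuples of distinct actions of a same cluster, performed by $i_1,\dots,i_q$ at the times $u_1,\dots,u_q$. This is the factorial cumulant density. Indeed, the clusters form a Poisson process, so the mean density of \emph{all} $n$-tuples of distinct actions is the sum, over the partitions of $[n]$, of the products of the $k_{|B|}$ over the blocks $B$.

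For $f:\R^q\to\R$ we set $|||f|||=\sup|f|+\sup_{u_1}\int|f|\,du_2\cdots du_q$.

\begin{lemma}\label{expand}
Let $q\ge1$ and $A>0$. For every large enough constant $D$, on $\Omega_N$,
$$N^{q-1}k_q(\bi,\bu)=\sum_{F:\,e(F)\le D}c_F(\bu)\,\xi_F(\bi)+\mathcal R(\bi,\bu).$$
The sum is over $q$-forests, the $c_F$ are deterministic, $|||c_F|||\le C$ and $|||\mathcal R(\bi,\cdot)|||\le N^{-A}$, uniformly in $J$. In particular $k_q\le CN^{1-q}$.
\end{lemma}

\begin{proof}
\emph{Step 1.} The genealogy of a $q$-tuple, traced back to the spontaneous action, is a rooted tree $\ft$ with $q$ marks, in which every childless vertex is marked. Such a tree has no nontrivial automorphism. Applying the Mecke formula generation by generation gives the tree formula of \cite{JHR}:
\begin{gather*}
N^{q-1}k_q(\bi,\bu)=\sum_\ft\Phi_\ft(\bu)\,\theta_\ft(\bi),\\
\Phi_\ft(\bu)=\mu\int\ind_J(u_{\rm root})\prod_{(a\to b)\in\ft}\phi(u_b-u_a)\prod_{a\text{ unmarked}}du_a .
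\end{gather*}
Here $\theta_\ft$ is defined as in \eqref{xiF} with $\theta$ in place of $\xi$, and we used $e(\ft)-h(\ft)=q-1$.

Integrating all the times except $u_1$ gives at most $\mu\Lambda^{e(\ft)}$. To bound $\sup\Phi_\ft$, remove $q-1$ edges so that each component keeps one mark, bound their factors by $\sup\phi$, and integrate the others. Hence $|||\Phi_\ft|||\le C\Lambda^{e(\ft)}$.

\emph{Step 2.} Call a vertex of $\ft$ special if it is the root, is marked, or has several children. There are at most $2q$ special vertices, and they cut $\ft$ into fewer than $2q$ paths. So at most $C(e+1)^{2q}$ trees have $e$ edges.

Write $\theta=p+\xi$ on each edge and expand. Then $\theta_\ft$ is the sum of $p^{e(\ft)-e(F)}\xi_F$ over all subsets of edges, where $F$ consists of the marks and of the kept edges. Fix the places of the special vertices. Each path contributes $N$ times an entry of a product of matrices, equal to $\xi/N$ for a kept edge and to the matrix with entries $1/N$ otherwise. The rows and columns of these matrices have Euclidean norm at most $N^{-1/2}$. Their operator norms are at most $N^{-1/3}$ and $1$ respectively. Use the first bound for the two extreme factors and the operator norms for the others; a path of length one contributes at most $1$. This gives $|\xi_F|\le N^{-(e(F)-4q)/3}$.

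\emph{Step 3.} Choose $p'>0$ with $\Lambda(p+p')<1$. The terms with $e(F)>D$ have total norm at most
\begin{multline*}
C\sum_e(e+1)^{2q}\Lambda^e\sum_{n>D}\binom en p^{e-n}N^{-(n-4q)/3}\\
\le CN^{-(D-4q)/3}\sum_e(e+1)^{2q}\big(\Lambda(p+p')\big)^e .
\end{multline*}
This is at most $N^{-A}$ if $D$ is large. Collecting the other terms defines $c_F$, and $|||c_F|||\le C\sum_e(e+1)^{2q+D}(\Lambda p)^e<\infty$.
\end{proof}

\subsection{The integrated cumulants}
From here to the end of Section \ref{third}, we work under the assumptions of Theorem \ref{main}(i). Thus $d\kappa>1$ and
\begin{equation}\label{gap}
N/K^d\le N^{-\delta}.
\end{equation}
Discarding data, we take $t=N^{\tau(\kappa)+\varepsilon}=N^{2r+2+\varepsilon+o(1)}K^{-r}$. We set $T=N^{\varepsilon/(4r+8)}$ and $J=[0,3T)$. Let $2\le q\le r+1$, and let $v(\bu)$ be of the form $\sgn(u_a-u_b)$ or $\ind_{\{u_a>u_b\}}$. We define
\begin{gather*}
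\Gamma^v_q(\bi)=N^{q-1}\int w(\bu)\,k_q(\bi,\bu)\,d\bu,\\
\text{where}\quad w(\bu)=v(\bu)\,\ind_{[2T,2T+1)}(u_1)\,\ind_{[T,3T)^q}(\bu).
\end{gather*}
By Lemma \ref{expand}, for a fixed $D\ge r+1$ and on $\Omega_N$,
\begin{equation}\label{Gamma}
\Gamma^v_q=\sum_{F:\,e(F)\le D}c^v_F\,\xi_F+O(N^{-3}),\qquad c_F^v=\int wc_F=O(1).
\end{equation}

\begin{lemma}\label{coef}
Let $F$ be connected, with all its childless vertices marked. Put independent delays of density $\phi/\Lambda$ on its edges, and let $U_l$ be the sum of the delays from the root to the mark $l$. Then
$$c^v_F=m\Lambda^{e(F)}\,\E[v(U_1,\dots,U_q)]+O(1/T).$$
\end{lemma}

\begin{proof}
Every vertex of a tree $\ft$ is a mark or an ancestor of a mark. So the trees producing $F$ are obtained by adding a path of $n\ge0$ unmarked ancestors above the root of $F$. Without the constraints $u_{\rm root}\in J$ and $\bu\in[T,3T)^q$, such a tree contributes $\mu(\Lambda p)^n\Lambda^{e(F)}\E[v(U_1,\dots,U_q)]$. The constraints hold if the sum of all the delays is less than $T-1$, which fails with probability at most $C(n+1)/T$. Sum over $n$.
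\end{proof}

The \emph{stars} are the $q$-forests with a single unmarked vertex, adjacent to all the marks. In the star $F_0^\star$, all the edges leave this centre. In the star $F^\star_l$, $1\le l\le q$, the edge at the mark $l$ is reversed. There are no other stars. By Lemma \ref{coef} and symmetry,
\begin{equation}\label{star}
c^v_{F^\star_l}=m\Lambda^q\big(\ind_{\{l=b\}}-\ind_{\{l=a\}}\big)+O(1/T)\qquad\text{if }v=\sgn(u_a-u_b).
\end{equation}

\subsection{Estimation of linear functionals}
We divide $[0,t]$ into five periods of equal length, and each use of the next lemma takes a new period.

\begin{lemma}\label{estim}
Let $\cG$ be a nonempty family of at most $2^KN^2$ functions $g:O^q\to\R$, determined by the earlier periods. From the current period one can compute numbers $\hat\Gamma(g)$ such that, with probability tending to $1$, for all $g\in\cG$,
$$\Big|\hat\Gamma(g)-\sum_{\bi}g(\bi)\Gamma^v_q(\bi)\Big|\le N^{q-r-2-\varepsilon/5}K^d\,\|g\|_2\,\sqrt{\log(N|\cG|)},$$
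where $\|g\|_2^2=\sum_{\bi}g(\bi)^2$.
\end{lemma}

\begin{proof}
By Lemma \ref{short}, w.o.p.\ all the actions in each window $[3nT+T,3nT+3T)$ come from clusters born in $[3nT,3nT+3T)$. We may therefore argue as if the shifted windows were, given $\theta$, i.i.d.\ copies of the observed process on $[T,3T)$. We work on $\Omega_N$.

We use Good's representation of cumulants by roots of unity \cite{Good}. Let $\omega$ be a primitive $q$-th root of unity. Superpose $q$ copies, and give the weight $\omega^a$ to the actions of the $a$-th copy. Let $X$ be $N^{q-1}/q$ times the sum, over all $q$-tuples of distinct actions, of $g(\bi)w(\bu)$ times the product of the weights.

Moments of $X$ are sums over partitions. A block in which the weights have total exponent $n$ receives the factor $\sum_{a=1}^q\omega^{an}$, equal to $q$ if $q$ divides $n$ and to $0$ otherwise. In the mean only the one-block partition survives, so $\E[X|\theta]=\sum g\Gamma^v_q$.

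In $|X|^2$, consider two tuples sharing $n$ actions, in given positions. The $2(q-n)$ unshared actions have exponent $\pm1$, so none of them is alone in its block. The product of the cumulant densities is then at most $CN^{-(q-n)}$. The sum of $|g(\bi)g(\bi')|\le(g(\bi)^2+g(\bi')^2)/2$ over the compatible labels is at most $K^{q-n}\|g\|_2^2$. As $K\le N$, we get
$$\E\big[|X|^2\,\big|\,\theta\big]\le CN^{2q-2}T^{2q}\|g\|_2^2 .$$

One period gives at least $t/(CT)$ independent copies of $\operatorname{Re}X$. Form $M=\lceil8\log(N|\cG|)\rceil$ groups of equal size, and let $\hat\Gamma(g)$ be the median of the group means. By Chebyshev's inequality, each mean has error at most $CN^{q-1}T^{q+1/2}\|g\|_2\sqrt{M/t}$ with probability at least $3/4$. By Hoeffding's inequality, the median satisfies this bound with probability at least $1-e^{-M/8}\ge1-1/(N|\cG|)$. It remains to insert $T^{q+1/2}\le N^{\varepsilon/4}$ and the value of $t$.
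\end{proof}

We will often use the following \emph{rounding rule}. Suppose we know numbers $s_a=s+c'n_a+o(1)$. Here $s$ is unknown, $c'>0$ is an unknown constant, and the $n_a$ are bounded integers whose minimum and maximum are known and different. Then the $n_a$ are found by mapping the range of the $s_a$ affinely onto that of the $n_a$, and rounding. In each application below, all possible values of $n_a$ occur w.o.p.

\section{The first estimator: the observed subgraph}

\begin{prop}\label{first}
With probability tending to $1$, we can find $(\theta_{ij})_{i,j\in O}$ from the first period.
\end{prop}

\begin{proof}
Take $q=2$ and $v=\ind_{\{u_2>u_1\}}$. Apply Lemma \ref{conc}(c) to each $\xi_F(i,j)$ in \eqref{Gamma}, merging the two marks if $i=j$. If no edge joins the marks, $\xi_F(i,j)$ is within $o(1)$ of a constant depending only on whether $i=j$. If an edge joins them, we factor it out. The other edges are then simple, so $\xi_F(i,j)=o(1)$ unless there is no other edge. By Lemma \ref{coef}, the edges $1\to2$ and $2\to1$ have coefficients $m\Lambda+o(1)$ and $o(1)$. Hence
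$$\Gamma^v_2(i,j)=s_{\ind_{\{i=j\}}}+m\Lambda\,\theta_{ji}+o(1)$$
for two numbers $s_0$ and $s_1$. Lemma \ref{estim}, with point masses $g$, estimates these values within $o(1)$. Apply the rounding rule separately on and off the diagonal.
\end{proof}

Below we describe the estimator on the event that the earlier stages have succeeded. If an instruction cannot be carried out, the output is arbitrary.

\section{The second estimator: the observed neighbours of the hidden individuals}

\subsection{Admissible vectors}
Let $\hat p=K^{-2}\sum_{i,j\in O}\theta_{ij}$, so that $\hat p-p\lesssim1/K$ w.o.p. For a hidden $j$, we look for the vector
$$b_j(i)=\theta_{ij}-\hat p,\qquad i\in O.$$
Let $b'_j$ be equal to $b_j$ on $O_1,\dots,O_{r-1}$, with $b'_j(i)=\theta_{ji}-\hat p$ on $O_r$.

Cascades inside $O$ create larger correlations than the ones we seek. We therefore only consider vectors that look independent of the observed subgraph. A vector $x\in\{-\hat p,1-\hat p\}^O$ is \emph{admissible} if
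\begin{equation}\label{adm}
\Big|\av_{\bi\in O_I}\ \prod_{l\in I}x(i_l)\prod_{(a\to b)\in G}\theta_{i_bi_a}\Big|\le(\log N)^{r+1}K^{-|I|/2}
\end{equation}
for every nonempty $I\subset[r]$, every oriented graph $G$ on $I$ and two extra vertices, and every placement of the extra vertices in $O$. Admissibility can be checked after Proposition \ref{first}. It implies \eqref{adm} with $\xi$ in place of $\theta$, up to a constant. By Lemma \ref{conc}(a), all the $b_j$ and $b'_j$ are admissible w.o.p.

In the rest of this section we work on $\Omega_N$ and on the events of Lemma \ref{conc}. For a function $f$ on $O^r$ or on $O^{r+1}$, and for $i\in O$, we write
$$f[x]=\av_{\bi\in O_{[r]}}f(\bi)\prod_{l=1}^rx(i_l),\qquad f[x,i]=\av_{\bi\in O_{[r]}}f(\bi,i)\prod_{l=1}^rx(i_l).$$
In $\xi_F[x,i]$, we call the marks $1,\dots,r$ \emph{free} and the mark $r+1$ \emph{pinned}. Messages now include the averages over the free marks, with their weights $x$. An $r$-forest is treated as an $(r+1)$-forest whose pinned mark is isolated.

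We say that $F$ is \emph{centred} if one unmarked vertex, its centre, is adjacent to all the free marks, and no other unmarked vertex is adjacent to a free mark.

Let $\gamma=K^{-1/2}$. For $f\in\R^N$, let $\|f\|_*$ be the Euclidean norm of the $K$ coordinates of $f$ that are largest in absolute value. These coordinates form the \emph{exceptional set} of $f$. We have $|f|\le\|f\|_*$ everywhere, $|f|\le\gamma\|f\|_*$ off the exceptional set, and $\|f\ind_E\|_2\le C\|f\|_*$ when $|E|=O(K)$. On $\Omega_N$,
\begin{equation}\label{op}
\|\xi f\|_2\lesssim\sqrt N\,\|f\|_2\qquad\text{and}\qquad\|\xi(f\ind_O)\|_*\lesssim\sqrt K\,\|f\ind_O\|_2,
\end{equation}
and the same holds for the transpose of $\xi$.

\begin{lemma}\label{noncentred}
If $F$ is not centred, then $|\xi_F[x,i]|\le N^{-1-\delta}$ for all admissible $x$ and all $i\in O$.
\end{lemma}

\begin{proof}
Let $\rho=N^{-1/r}$. Then $\rho^d=N^{-1/2}$, and $\gamma/\rho\le N^{-\delta}$ by \eqref{gap}. Replace the pinned mark by one pinned leaf for each of its edges. The value $\xi_F[x,i]$ becomes a product over components, each containing at most one pinned leaf. A branch which is not a pinned leaf is called \emph{mixed} if it contains an unmarked vertex, and \emph{pure} otherwise.

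\emph{Step 1.} We show that the message $f$ of a branch with $n\le d$ free marks satisfies
\begin{equation}\label{msg}
\begin{aligned}
&\max_O|f|\lesssim\gamma^n\quad\text{and}\quad\|f\|_*\lesssim\gamma^{n-1}&&\text{if the branch is pure},\\
&\|f\|_*\lesssim\rho^n&&\text{if it is mixed}.
\end{aligned}
\end{equation}
The first bound is \eqref{adm}. We prove the others by induction. Let $g$ be the product of the messages of the sub-branches at the top.

If the top is a free mark, \eqref{op} gives $\|f\|_*\lesssim\gamma\|g\ind_O\|_2$. In the pure case, $\|g\ind_O\|_2\lesssim\sqrt K\gamma^{n-1}$. In the mixed case, bound one mixed factor in Euclidean norm and the others in maximum norm on $O$, to get $\|g\ind_O\|_2\lesssim\rho^{n-1}$. Both cases give \eqref{msg}.

If the top is unmarked, \eqref{op} gives $\|f\|_*\lesssim N^{-1/2}\|g\|_2$. Let $E$ be the union of the exceptional sets of the pure and mixed factors. Then $g\lesssim\rho^n$ off $E$, and $\|g\ind_E\|_2\lesssim1$. Hence $\|f\|_*\lesssim\rho^n+N^{-1/2}\le2\rho^n$, because $n\le d$.

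\emph{Step 2.} Consider a component with $n\ge1$ free marks. We show that its value is $\lesssim(\gamma/\rho+\rho)\rho^n$. If it has no unmarked vertex, this follows from \eqref{adm}. Otherwise take a centroid for the free marks. It is not a pinned leaf, and \eqref{msg} applies to its branches. Let $g$ be the product of their messages.

If the centroid is a free mark, one branch is mixed. The value is at most $C\gamma\|g\ind_O\|_2\lesssim\gamma\rho^{n-1}$.

If the centroid is unmarked, the value is $N^{-1}\sum_jg(j)$, and at least two branches contain free marks. Define $E$ as above. Off $E$ we have $g\lesssim\gamma\rho^{n-1}$. By the Cauchy--Schwarz inequality, $\sum_E|g|$ is at most a constant times the product of the norms $\|f\|_*$ of the pure and mixed branches. This product is $\lesssim1$, which suffices if $n<r$, since then $1/N\le\rho^{n+1}$. If $n=r$, we use that $F$ is not centred. Some branch is then mixed and contains a free mark, or is pure and contains at least two. The product is thus $\lesssim\rho$, and $N^{-1}\sum_E|g|\lesssim\rho^{r+1}$.

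\emph{Step 3.} The components without free marks are bounded by $1$. Multiplying, we get $\xi_F[x,i]\lesssim(\gamma/\rho+\rho)\rho^r$, and $\rho^r=1/N$.
\end{proof}

\subsection{The centred forests}
For an admissible $x$ and $j\in[N]$, let
$$B_l(j)=\sigma^{-2}\av_{i\in O_l}x(i)\xi_{ij},\qquad B'_l(j)=\sigma^{-2}\av_{i\in O_l}x(i)\xi_{ji}.$$
We set $z_l=(B_l^2+B_l'^2)^{1/2}$ and $\cU=\{j:\max_lz_l(j)>K^{-1/8}\}$. If $F$ is centred, summing over the place of the centre gives
\begin{equation}\label{centred}
N\xi_F[x,i]=\sum_{j=1}^Ng(j)\prod_{l=1}^rf_l(j),\qquad|g|\le1,
\end{equation}
where $f_l$ is the message of the branch containing the mark $l$. By \eqref{msg}, $\|f_l\|_*\lesssim1$. Each $f_l$ equals $\sigma^2B_l$ or $\sigma^2B'_l$, unless $l$ is adjacent to the pinned mark. This exception occurs for at most one $l$, as $F$ has no cycle.

\begin{lemma}\label{bessel}
For every admissible $x$, the set $\cU$ consists of hidden individuals, and
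$$\sum_{j\notin\cU}\prod_{l=1}^r|f_l(j)|\le N^{-\delta},\qquad\max_l\sum_{j\in\cU}z_l(j)^2\le1+N^{-\delta}.$$
\end{lemma}

\begin{proof}
By \eqref{adm}, $z_l\lesssim\gamma$ on $O$, which gives the first claim. Off the exceptional sets of the $f_l$, the first sum is $\lesssim N\gamma^r=N/K^d$. On these sets, bound by $K^{-1/8}$ one factor equal to $\sigma^2B_l$ or $\sigma^2B_l'$, and use the Cauchy--Schwarz inequality for two others. This part is $\lesssim K^{-1/8}$.

Since $\|z_l\|_*\lesssim1$, we have $|\cU|\lesssim K^{1/4}$. Equip $O_l$ with the uniform probability, and consider the vectors $\xi_{\cdot j}/\sigma$ and $\xi_{j\cdot}/\sigma$, $j\in\cU$, in $L^2(O_l)$. By Lemma \ref{conc}(c), their Gram matrix differs from the identity by $\lesssim K^{-1/2}$ in each entry. Its norm is thus at most $1+N^{-\delta}$. Moreover $x^2=\hat p(1-\hat p)+(1-2\hat p)x$, so \eqref{adm} gives
\begin{equation}\label{norm}
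\|x\|^2_{L^2(O_l)}=\sigma^2+O(N^{-\delta}).
\end{equation}
The $B_l(j)$ and $B'_l(j)$ are the scalar products of $x/\sigma$ with these vectors, and the last claim follows.
\end{proof}

We say that $x$ \emph{points to} $j$ if $z_l(j)=1+o(1)$ for all $l$. This is a statement on a family of admissible vectors, with $o(1)$ uniform over the family. It implies $\sum_{j'\in\cU\setminus\{j\}}z_l(j')^2=o(1)$, by Lemma \ref{bessel}. Expanding a square and using \eqref{norm}, it also implies
\begin{equation}\label{span}
\big\|x-B_l(j)\xi_{\cdot j}-B'_l(j)\xi_{j\cdot}\big\|_{L^2(O_l)}=o(1).
\end{equation}

\subsection{Finding the hidden individuals}
Take $v=\sgn(u_1-u_r)$ and define
$$\cS(x)=N\Gamma^v_r[x],\qquad c=m\Lambda^r\sigma^{2r},\qquad\Delta=(B_1B'_r-B'_1B_r)\,B_2\cdots B_{r-1}.$$

\begin{prop}\label{list}
With probability tending to $1$, we can compute from the second period a list containing exactly one admissible vector $x^j$ for each hidden $j$. This vector points to $j$ and satisfies $\Delta(j)=1+o(1)$.
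\end{prop}

\begin{proof}
A centred $r$-forest which is not a star has an unmarked leaf. Summing over that leaf first gives $g\lesssim N^{-1/2}$ in \eqref{centred}. By \eqref{Gamma}, \eqref{star} and Lemmas \ref{noncentred} and \ref{bessel}, we obtain, for all admissible $x$,
\begin{equation}\label{score}
\cS(x)=c\sum_{j\in\cU}\Delta(j)+O(N^{-\delta}).
\end{equation}
Let $Q=z_1\cdots z_r$. Then $|\Delta|\le Q$ and $Q^{2/r}\le r^{-1}\sum_lz_l^2$, so that
\begin{equation}\label{amgm}
\sum_{\cU}|\Delta|\le(1+N^{-\delta})\Big(\max_\cU Q\Big)^{1-2/r}\le1+O(N^{-\delta}).
\end{equation}
For $x=b'_j$, the numbers $B_1(j),\dots,B_{r-1}(j)$ and $B'_r(j)$ are $1+O(N^{-\delta})$. By Lemma \ref{bessel} and \eqref{score}, $\cS(b'_j)=c+O(N^{-\delta})$.

Apply Lemma \ref{estim} with $q=r$, $\|g\|_2\le CNK^{-d}$ and $|\cG|\le2^K$. It gives estimates $\hat\cS(x)=\cS(x)+O(N^{-\delta})$ for all admissible $x$. Let $\cM$ be the set of admissible $x$ such that $\hat\cS(x)\ge\max\hat\cS-1/\log N$. It contains every $b'_j$, and $\cS=c+o(1)$ on $\cM$.

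Let $x\in\cM$. By \eqref{score} and \eqref{amgm}, $Q(j)\ge1-o(1)$ for some $j\in\cU$. Since each $z_l(j)\le1+o(1)$, the vector $x$ points to $j$. The other terms of \eqref{score} then sum to $o(1)$, so $\Delta(j)=1+o(1)$. As $r\ge4$, this forces $|B_2(j)|=1+o(1)$, whence $x=\pm\xi_{\cdot j}+o(1)$ in $L^2(O_2)$.

Consequently, for $x,x'\in\cM$, the number $|\av_{O_2}xx'|$ is $\sigma^2+o(1)$ if they point to the same individual, and $o(1)$ otherwise. Our list is a maximal subset of $\cM$ in which this number is at most $\hat p(1-\hat p)/2$ for all distinct $x,x'$.
\end{proof}

The order of the list gives names to the hidden individuals, and this is the origin of the permutation $\pi$ in Theorem \ref{main}. We keep the true names in the notation.

\begin{prop}\label{second}
With probability tending to $1$, we can find $\theta_{ij}$ and $\theta_{ji}$, for all observed $i$ and all hidden $j$, from the third and fourth periods.
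\end{prop}

\begin{proof}
Let $x$ point to $j$, and let $F$ be an $(r+1)$-forest. If $F$ is not centred, $N\xi_F[x,i]=o(1)$. If it is centred, the terms $j'\ne j$ in \eqref{centred} sum to $o(1)$. This follows from Lemma \ref{bessel} outside $\cU$, and from the Cauchy--Schwarz inequality on $\cU\setminus\{j\}$.

The term $j$ is multilinear in the restrictions of $x$ to the groups, and is bounded by the product of their $L^2$ norms. We can thus replace them by the combinations in \eqref{span}, at a cost $o(1)$. This adds one edge between the centre and each free mark. Now apply Lemma \ref{conc}(c), with the centre pinned at $j$ and the mark $r+1$ at $i$, after factoring out a possible edge between them. Any edge of $F$ which does not join the centre to a mark is simple, and makes the term $o(1)$.

Only two kinds of forests remain: the stars on $r+1$ marks, and the stars on the free marks with an isolated pinned mark. The value of the latter does not depend on $i$. By \eqref{star}, there are numbers $s_j$ and $s'_j$ such that, for all $i\in O$,
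\begin{align*}
N\Gamma^v_{r+1}[x^j,i]&=s_j+c\Lambda\,\xi_{ij}+o(1)&&\text{for }v=\sgn(u_1-u_r),\\
N\Gamma^v_{r+1}[b_j,i]&=s'_j+c\Lambda\,\xi_{ji}+o(1)&&\text{for }v=\sgn(u_1-u_{r+1}).
\end{align*}
The first line uses $\Delta(j)=1+o(1)$. The second uses that $B_l(j)=1+o(1)$ and $B'_l(j)=o(1)$ when $x=b_j$.

Apply Lemma \ref{estim} with $q=r+1$, $\|g\|_2\le CNK^{-d}$ and $|\cG|\le N^2$. The error is $O(N^{-\varepsilon/5}\sqrt{\log N})$. With the third period, the first line and the rounding rule give the $\theta_{ij}$, hence $b_j$. With the fourth period, the second line then gives the $\theta_{ji}$.
\end{proof}

\section{The third estimator: the edges between hidden individuals}\label{third}

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the scalar product and the norm of $L^2(O_{[r]})$, for the uniform probability. For distinct hidden $j$ and $k$, we set
$$Y_{jk}(\bi)=\prod_{l\le d}b_j(i_l)\prod_{l>d}b_k(i_l).$$
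Let $F^\circ$ be the $r$-forest with two unmarked vertices $a$ and $b$, edges $a\to l$ for $l\le d$, and edges $b\to l$ for $l>d$. Let $F^\to$ and $F^\leftarrow$ be obtained by adding the edge $a\to b$ or $b\to a$.

\begin{lemma}\label{pair}
Let $F$ be a fixed $r$-forest. W.o.p., the following holds for all distinct hidden $j,k$.

(i) If $h(F)\le1$, then $N^{h(F)/2}\langle\xi_F,Y_{jk}\rangle\lesssim(NK^d)^{-1/2}$.

(ii) If $h(F)\ge2$, then
$$N^2\langle\xi_F,Y_{jk}\rangle=\sigma^{2r}\big(\ind_{\{F=F^\circ\}}+\ind_{\{F=F^\to\}}\xi_{kj}+\ind_{\{F=F^\leftarrow\}}\xi_{jk}\big)+o(1).$$
\end{lemma}

\begin{proof}
Write $h=h(F)$. We split the sum \eqref{xiF} according to which of $j$ and $k$ are occupied by unmarked vertices.

\emph{Neither is occupied.} This part of $\xi_F$ does not involve the columns $j$ and $k$ of $\theta$, nor does $\hat p$. By Lemma \ref{conc}(b) it is $\lesssim N^{-\min\{h,2\}/2}$. By Lemma \ref{conc}(a), its scalar product with $Y_{jk}$ is $\lesssim K^{-d}N^{-\min\{h,2\}/2}$.

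\emph{Exactly one is occupied,} say $j$. This part vanishes if $h=0$, and is $O(1/N)$ if $h=1$. If $h\ge2$, it is $\lesssim N^{-3/2}$. Indeed, the placements with several vertices at $j$ contribute $O(N^{-2})$. When a single vertex is at $j$, we get a factor $1/N$, and we apply Lemma \ref{conc}(b) with this vertex as an additional mark. In all cases this part does not involve the column $k$. So Lemma \ref{conc}(a), applied to the $d$ factors $b_k$, gains a further factor $K^{-d/2}$, up to logarithms.

By \eqref{gap}, these bounds prove (i). For $h\ge2$ they give a total $\lesssim N^{-1}K^{-d}+N^{-3/2}K^{-d/2}\le N^{-2-\delta}$.

\emph{Both are occupied.} Up to $O(N^{-3})$, the contribution is $N^{-2}$ times a sum over the ordered pairs $(a,b)$ of distinct unmarked vertices. Each term is an average with $a$ pinned at $j$ and $b$ pinned at $k$. Replace $\hat p$ by $p$, which changes it by $o(1)$. The weight $Y_{jk}$ then adds the edges $a\to l$ for $l\le d$, and $b\to l$ for $l>d$. Factor out a possible edge between $a$ and $b$, and apply Lemma \ref{conc}(c). The average is $o(1)$ unless all the other edges are double. This happens only when $F$ is $F^\circ$, $F^\to$ or $F^\leftarrow$, for a single pair $(a,b)$, and gives the stated values.
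\end{proof}

The forests with $h(F)\le1$ may contribute much more than $N^{-2}$, and we do not know their coefficients. Let $\mathcal V\subset L^2(O_{[r]})$ be the span of these $\xi_F$, and let $\Pi$ be the orthogonal projection on $\mathcal V$. Expanding $\xi=\theta-p$ and $\theta=p+\xi$ shows that $\mathcal V$ is also spanned by the $\theta_F$ with $h(F)\le1$. These functions only involve edges with an observed end, and do not depend on the names of the hidden individuals. So $\Pi$ is known after Propositions \ref{first} and \ref{second}.

\begin{lemma}\label{proj}
With probability tending to $1$, $\|\Pi Y_{jk}\|\lesssim(NK^d)^{-1/2}$ for all distinct hidden $j,k$.
\end{lemma}

\begin{proof}
By Lemma \ref{pair}(i), it suffices to show that the Gram matrix of the finitely many vectors $\chi_F=N^{h(F)/2}\xi_F$, $h(F)\le1$, converges in probability to an invertible matrix.

Let $\tilde\chi_F$ be defined in the same way, with the unmarked vertex restricted to hidden individuals. By Hoeffding's inequality, $\chi_F-\tilde\chi_F\lesssim\sqrt{K/N}$ w.o.p. Distinct products of distinct centred entries are orthogonal, so
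$$\E[\tilde\chi_F(\bi)\tilde\chi_{F'}(\bi)]=\ind_{\{F=F'\}}\,\sigma^{2e(F)}(1-K/N)^{h(F)}.$$
The $\tilde\chi_F(\bi)$ have bounded fourth moments, and their values at two tuples with no common coordinate are independent. Hence $\langle\tilde\chi_F,\tilde\chi_{F'}\rangle$ has variance $O(1/K)$. The limit is the diagonal matrix with entries $\sigma^{2e(F)}$.
\end{proof}

\begin{prop}\label{thirdprop}
With probability tending to $1$, we can find $\theta_{jk}$ for all distinct hidden $j,k$ from the fifth period.
\end{prop}

\begin{proof}
Take $v=\ind_{\{u_r>u_1\}}$ and define
$$\cS_{jk}=N^2\langle\Gamma^v_r,\,Y_{jk}-\Pi Y_{jk}\rangle .$$
In \eqref{Gamma}, the forests with $h(F)\le1$ contribute exactly $0$ to $\cS_{jk}$, and the remainder contributes $O(1/N)$. For $h(F)\ge2$, Lemmas \ref{conc}(b) and \ref{proj} give
$$N^2\langle\xi_F,\Pi Y_{jk}\rangle\lesssim(N/K^d)^{1/2}\le N^{-\delta}.$$
Let $\varpi=P(V_1<V_2+V_3)$. By Lemma \ref{coef}, the coefficients of $F^\to$ and $F^\leftarrow$ tend to $m\Lambda^{r+1}\varpi$ and $m\Lambda^{r+1}(1-\varpi)$. Lemma \ref{pair}(ii) thus gives, for some $s$ not depending on $(j,k)$,
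$$\cS_{jk}=s+c\Lambda\big(\varpi\,\theta_{kj}+(1-\varpi)\,\theta_{jk}\big)+o(1).$$
The variable $V_1-V_3$ is symmetric, has no atom, and charges every neighbourhood of $0$. Since $V_2>0$, we have $\varpi>1/2$. Now
\begin{align*}
\cS_{jk}+\cS_{kj}&=2s+c\Lambda(\theta_{kj}+\theta_{jk})+o(1),\\
\cS_{jk}-\cS_{kj}&=c\Lambda(2\varpi-1)(\theta_{kj}-\theta_{jk})+o(1).
\end{align*}
As $\|Y_{jk}-\Pi Y_{jk}\|\le1$, Lemma \ref{estim} applies with $q=r$, $\|g\|_2\le CN^2K^{-d}$ and $|\cG|\le N^2$. It estimates all the $\cS_{jk}$ within $O(N^{-\varepsilon/5}\sqrt{\log N})$. The rounding rule gives the sum and the difference of $\theta_{kj}$ and $\theta_{jk}$.
\end{proof}

\section{Optimality of the observation time}

This section proves Theorem \ref{info}. Of the earlier results, it uses only Lemmas \ref{Omega}, \ref{short} and \ref{expand}.

\subsection{Comparison of two Poisson cluster processes}
Let $W=O\times[0,2T)$, with the product $dz$ of the counting and Lebesgue measures. Let $\nu$ be a finite measure on the set of finite point configurations of $W$. We denote by $P_\nu$ the law of the superposition of the configurations of a Poisson process with intensity $\nu$. Let $k^\nu_q$ be the density of the mean measure, under $\nu$, of the ordered $q$-tuples of distinct points. We assume that these densities exist and are bounded. For $W'\subset W$, let $\mathfrak s(W')$ be the image of the restriction of $dz$ to $W'$ by $z\mapsto\delta_z$.

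\begin{lemma}\label{compare}
Fix $\beta>0$ and integers $R,L\ge1$. Suppose that $\nu'\ge\beta\,\mathfrak s(W)$, and that the three quantities
$$\zeta_n=\sum_{q\le R}\|k^\nu_q-k^{\nu'}_q\|_{L^n(W^q)}\quad(n=1,2),\qquad\zeta_3=\int_{W^{R+1}}\big(k^\nu_{R+1}+k^{\nu'}_{R+1}\big)$$
are at most $1$. There is $C=C(\beta,R,L)$ such that, for all bounded measurable $f$,
$$|P_\nu f-P_{\nu'}f|\le C\zeta_2\,(P_{\nu'}f^2)^{1/2}+C(\zeta_1^{L+1}+\zeta_3)\sup|f| .$$
\end{lemma}

\begin{proof}
\emph{Step 1.} Let $\mathcal L_\nu f(y)=\int[f(y+y')-f(y)]\,\nu(dy')$. Then $P_\nu f=(e^{\mathcal L_\nu}f)(0)$. These operators are bounded and commute, so $P_\nu f=P_{\nu'}(e^{\mathcal L}f)$ with $\mathcal L=\mathcal L_\nu-\mathcal L_{\nu'}$.

Let $\nabla_zf(y)=f(y+\delta_z)-f(y)$. For a configuration $y'$ with $n$ points,
$$f(\cdot+y')=\prod_{z\in y'}(1+\nabla_z)f .$$
Expand the product and keep the terms of order at most $R$. The error vanishes if $n\le R$. If $n>R$, it is at most $Cn^R\sup|f|\le Cn(n-1)\cdots(n-R)\sup|f|$. Set
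$$\mathcal Df=\sum_{q=1}^R\frac1{q!}\int_{W^q}(k^\nu_q-k^{\nu'}_q)(z_1,\dots,z_q)\,\nabla_{z_1}\cdots\nabla_{z_q}f\ dz_1\cdots dz_q .$$
For the operator norm on bounded functions, we have $\|\mathcal L-\mathcal D\|\le C\zeta_3$ and $\|\mathcal D\|\le C\zeta_1$. Therefore
$$\Big\|e^{\mathcal L}-\sum_{n=0}^L\frac{\mathcal D^n}{n!}\Big\|\le C(\zeta_1^{L+1}+\zeta_3).$$

\emph{Step 2.} Let $Y^\circ$ be a Poisson process of intensity $\beta\,dz$ on $W$. The Fock space identity of Last and Penrose \cite[Theorem 1.1]{LP} states that
$$\E[f(Y^\circ)^2]=\sum_{q\ge0}\frac{\beta^q}{q!}\int_{W^q}\big(\E[\nabla_{z_1}\cdots\nabla_{z_q}f(Y^\circ)]\big)^2\,dz_1\cdots dz_q .$$
Under $P_{\nu'}$, the configuration is the sum of $Y^\circ$ and of an independent configuration. Conditioning on the latter and using Jensen's inequality, we get
$$\int_{W^q}\big(P_{\nu'}\nabla_{z_1}\cdots\nabla_{z_q}f\big)^2\,dz_1\cdots dz_q\le q!\,\beta^{-q}\,P_{\nu'}f^2 .$$
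The operator $\mathcal D^n$ is a finite sum of integrals of iterated differences against tensor products of $n$ functions $k_q^\nu-k_q^{\nu'}$. By the Cauchy--Schwarz inequality, $|P_{\nu'}\mathcal D^nf|\le C\zeta_2^n(P_{\nu'}f^2)^{1/2}$ for $1\le n\le L$. With Step 1, this proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{info}}
Since $I(\theta;\mathbf Z^K_t)\le N^2\log2$, we may assume that $N$ is large and that $t\le N^{4d+2}$. We now take $T=N^{\eta/(4d)}$, so that $|W|=2KT\le N^{1-\eta/2}$. Let $A=4d+10$, and choose $R=L\ge2d$ with $R\eta/2\ge A+2$. Fix $D$ such that the remainder in Lemma \ref{expand} is at most $N^{-A-R}$ for all $q\le R+1$.

\emph{Step 1: reduction to i.i.d.\ blocks.} For each $n\ge0$ and each cluster born in $[nT,(n+1)T)$, erase its actions from time $(n+2)T$ on. Let $\mathbf Z'$ be the resulting observation on $[0,t]$. By Lemma \ref{short}, $\mathbf Z'=\mathbf Z^K_t$ w.o.p. Revealing the indicator of this event gives
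$$I(\theta;\mathbf Z^K_t)\le I(\theta;\mathbf Z')+\log2+P(\mathbf Z'\ne\mathbf Z^K_t)\,N^2\log2\le I(\theta;\mathbf Z')+C .$$

Let $\nu^0_\theta$ be the intensity of the traces on $W$ of the clusters born in $J=[0,T)$. Each individual performs childless spontaneous actions at a rate at least $\mu e^{-\Lambda}=:2\beta$. Hence
$$\nu_\theta:=\nu^0_\theta-\beta\,\mathfrak s(O\times[0,T))+\beta\,\mathfrak s(O\times[T,2T))\ \ge\ \beta\,\mathfrak s(W).$$
The densities of $\nu_\theta$ are the $k_q$ of Lemma \ref{expand}, except for a change in $k_1$ that does not depend on $\theta$. Write $P_\theta=P_{\nu_\theta}$, and let $Y_0,Y_1,\dots$ be i.i.d.\ with law $P_\theta$ given $\theta$. Superpose the $Y_n$, shifted by $nT$, and an independent Poisson process of rate $\beta$ on $O\times[0,T)$. The modifications of the intensities cancel, so on $[0,t]$ the result has the conditional law of $\mathbf Z'$. For any function $\Sigma$ of $\theta$, with entropy $H(\Sigma)$, we deduce that
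\begin{equation}\label{blocks}
I(\theta;\mathbf Z^K_t)\le C+H(\Sigma)+2t\,I(\theta;Y_0\,|\,\Sigma).
\end{equation}

\emph{Step 2: the side information.} Let $\theta^O$ be the collection of the entries with at least one observed index. Let $\Omega'_N$ be the part of $\Omega_N$ on which
\begin{equation}\label{fluct}
\big|\xi_F(\bi)-\E[\xi_F(\bi)\,|\,\theta^O]\big|\le\frac{\log N}N
\end{equation}
for all $q\le R$, all $q$-forests with at most $D$ edges, and all $\bi\in O^q$. An entry with two hidden indices can only be used by an edge between two unmarked vertices. Changing it changes $\xi_F(\bi)$ by at most $CN^{-2}$. By McDiarmid's inequality, $\Omega'_N$ holds w.o.p.

Outside $\Omega'_N$, let $\Sigma$ reveal $\theta$. On $\Omega'_N$, let $\Sigma$ reveal that this event holds, together with the numbers
$$\xi_F(i_1,\dots,i_{q-1},j),\qquad1\le q\le d,\quad e(F)\le D,\quad i_1,\dots,i_{q-1}\in O,\quad j\in[N].$$
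There are at most $CNK^{d-1}$ of them. Each is a fixed linear combination of at most $2^D$ integers in $[0,N^{2D}]$, and so takes at most $N^C$ values. Therefore
\begin{equation}\label{entropy}
H(\Sigma)\le CNK^{d-1}\log N .
\end{equation}

Since $d\ge2$, $\Sigma$ determines $\theta^O$. It also determines $\xi_F(\bi)$ for every $q$-forest with $q\le2d-1$ and at most $D$ edges, and every $\bi\in O^q$. Indeed, at a centroid of a component of $F$, each branch contains at most $d-1$ marks, so its message is part of $\Sigma$. The value of the component is the product of these messages, evaluated at one individual or averaged over $[N]$.

\emph{Step 3: two graphs with the same side information.} Let $\theta,\theta'\in\Omega'_N$ give the same value of $\Sigma$. By Lemma \ref{expand}, Step 2 and \eqref{fluct},
$$|k_q^{\nu_\theta}-k_q^{\nu_{\theta'}}|\le\begin{cases}2N^{-A-R}&\text{if }q\le2d-1,\\ CN^{-q}\log N&\text{if }2d\le q\le R.\end{cases}$$
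In the notation of Lemma \ref{compare}, it follows that
$$\zeta_1\le N^{-\eta/2},\qquad\zeta_2\le\zeta:=C\Big(\frac{KT}{N^2}\Big)^d\log N,\qquad\zeta_3\le CN\Big(\frac{|W|}N\Big)^{R+1}\le N^{-A}.$$
Let $\bar P$ be the conditional law of $Y_0$ given this value of $\Sigma$. It is a mixture of such laws $P_{\theta'}$. We average the bound of Lemma \ref{compare} over $\theta'$ and use Jensen's inequality to get
\begin{equation}\label{dual}
|P_\theta f-\bar Pf|\le C\zeta\,(\bar Pf^2)^{1/2}+CN^{-A}\sup|f| .
\end{equation}

\emph{Step 4: relative entropy.} The weight of $P_\theta$ in the mixture $\bar P$ is at least $\min\{p,1-p\}^{N^2}$. So the density $\ell=dP_\theta/d\bar P$ is at most $e^{CN^2}$. Take $f=\log\frac{1+\ell}2$, which is bounded by $CN^2$, and set
$$\mathcal J=P_\theta f-\bar Pf=\bar P[(\ell-1)f].$$
The function $f$ has the sign of $\ell-1$, and $|f|\le|\ell-1|$. Hence $\bar Pf^2\le\mathcal J$. By \eqref{dual}, $\mathcal J\le C\zeta\sqrt{\mathcal J}+CN^{2-A}$, and therefore $\mathcal J\le C\zeta^2+CN^{2-A}$.

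For all $y\ge0$ we have $y\log y-y+1\le C(y-1)\log\frac{1+y}2$, because the ratio of the two sides has finite limits at $0$, $1$ and $\infty$. The relative entropy of $P_\theta$ with respect to $\bar P$ is thus at most $C\mathcal J$. Outside $\Omega'_N$, $\Sigma$ determines $\theta$ and the relative entropy is $0$. Averaging over $\theta$, we get
$$I(\theta;Y_0\,|\,\Sigma)\le C\zeta^2+CN^{2-A}\le CK^{2d}N^{-4d+\eta}.$$
Together with \eqref{blocks} and \eqref{entropy}, this proves the theorem. \qed

\section{The final result}

\begin{proof}[Proof of Theorem \ref{main}]
Point (i) follows from Propositions \ref{first}, \ref{list}, \ref{second} and \ref{thirdprop}. None of their procedures uses $\mu$, $\phi$ or $p$.

For (ii), we may assume $t\ge1$. Apply Theorem \ref{info} with $d=\lceil1/\kappa\rceil$ and $\eta<\min\{\varepsilon,1-\kappa\}$. Since $(d-1)\kappa<1$,
$$I(\theta;\mathbf Z^K_t)\le N^{1+(d-1)\kappa+o(1)}+N^{2-\varepsilon+\eta+o(1)}=o(N^2).$$
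Let $\mathcal B$ be the event in (ii). If $\theta$ and $\hat\theta$ were independent, then, given $\hat\theta$ and a permutation, the errors would be independent, each with probability at least $\min\{p,1-p\}$. By Hoeffding's inequality, $\mathcal B$ has probability at most $N!\,e^{-\delta^2N^2}$ under the product of the marginal laws. The data processing inequality then yields
$$P(\mathcal B)\le\frac{I(\theta;\mathbf Z^K_t)+\log2}{\delta^2N^2-\log N!},$$
which tends to $0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{poly}]
Suppose (b) holds. Choose an irrational $\kappa>0$ smaller than the lower limit, and apply Theorem \ref{main}(i) to the first $\lfloor N^\kappa\rfloor$ individuals. This gives (a).

Suppose (b) fails, and let $C>0$. Choose $\kappa\in(0,1)$ with $\tau(\kappa)>C$. Along a subsequence we have $K\le\lfloor N^\kappa\rfloor$, so an estimator based on $K$ individuals is also based on the first $\lfloor N^\kappa\rfloor$. By Theorem \ref{main}(ii), its probability of success at time $N^C$ tends to $0$ along this subsequence.
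\end{proof}

\end{document}
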